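\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{rem}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\wto}{\rightharpoonup}

\title[A direct proof of pattern preservation]{A direct proof of pattern preservation\\ for control-affine problems with increasing time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
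We consider control-affine Carath\'eodory--Lipschitz systems with controls in $L^p$, $1<p\le\infty$, and a non-negative normal convex running cost. When the infinite-horizon problem is feasible, we show that the limit pattern of a finite-horizon minimizing sequence is optimal exactly when its trajectory does not blow up. The argument rests on the lemmas of Gr\"onwall, Mazur and Fatou. It gives a short proof of the pattern preservation theorem of Della Rossa and Freddi, with no coercivity assumption if all trajectories are global. If blow-up is allowed and $p<\infty$, that theorem needs a penalty on the tail of the control or a truncation property, both of which are used in its original proof. We prove it with either one, and show by an example that it can fail with neither.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to give a short proof that the structure of finite-horizon optimal controls passes to the infinite horizon. Results of this kind are useful because the maximum principle often determines the shape of the optimal controls on $[0,T]$, while it says less on $[0,\infty)$. The problems in question are
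\[
\text{minimize }\int_0^T\ell(t,x,u)\,dt\qquad\text{subject to}\qquad x'=a(t,x)+b(t,x)u,\quad x(0)=x_0 .
\]
Here $u\in L^p$ with $1<p\le\infty$, the coefficients are locally Lipschitz in $x$, and $\ell\ge0$ is a normal convex integrand. The value $+\infty$ is allowed for $\ell$, so that state constraints are included.

Della Rossa and Freddi \cite{DF} named this property \emph{pattern preservation}. Their main results, \cite[Theorem 3.1 and Corollary 3.2]{DF}, derive it from equi-coercivity and $\Gamma$-convergence, through the variational property of sequential $\Gamma$-limits \cite{BD}. To compute the $\Gamma$-limit, they split the cost in two, replace the tails of the controls by a greedy feedback, and apply the semicontinuity theorem of De Giorgi and Ioffe. For compact state constraints they also use compactness in local Sobolev spaces. The later paper \cite{DFL} follows the same route and obtains equi-coercivity from dissipativity. It also observes that the piecewise structure matters only through weak convergence, and that cutting off the controls can replace coercivity in $u$. Related finite-horizon approximation results, under other hypotheses, are in \cite{MS,Ro}.

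Our starting point is that the candidate optimal control $u_\infty$ is known in advance, so no limit has to be produced by compactness. Gr\"onwall's lemma forces the finite-horizon states to follow the trajectory of $u_\infty$ for as long as it exists. If it exists forever, semicontinuity on bounded intervals shows that $u_\infty$ is optimal. Coercivity therefore serves only to exclude blow-up. We use no $\Gamma$-limits, no splitting of the cost, no feedback and no Sobolev embedding, and we prove the semicontinuity that we need.

The individual tools are classical. Continuous dependence on weakly converging controls is in \cite[Lemma 4.2]{BD} and \cite[Lemma 5.3]{DF}. Proving semicontinuity by Mazur's lemma is the method of \cite{Be}, \cite{Ce} and \cite[Chapter VIII]{ET}. Reduction to bounded intervals is standard in infinite-horizon existence theory \cite{Baum,Bal,DK}. What we add is the blow-up criterion, the shorter proof that it provides, and a counterexample.

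The counterexample concerns how \cite[Theorem 3.1]{DF} is read. Section 3 of \cite{DF} describes the solution of the state equation as global. If it is global for every control, we prove the theorem as stated, under fewer hypotheses. The hypotheses listed there do, however, allow some controls to blow up. In that case we still prove the theorem as stated for $p=\infty$. For $p<\infty$ we prove it for the tail-penalized functionals on which the original proof operates, and for the unpenalized ones under a truncation property that the original proof uses tacitly. Without that property the unpenalized statement is false. The result on compact state constraints holds as stated for every $p$.

Section~\ref{sec:patterns} recalls the definition of pattern preservation, and Section~\ref{sec:main} states the assumptions and results. Section~\ref{sec:states} deals with the states. Section~\ref{sec:proofs} deals with the costs and completes the proofs. Section~\ref{sec:examples} contains an application and the counterexample.

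\medskip
\textbf{Notation:} $p'\in[1,\infty)$ is the exponent conjugate to $p$. The function $\one_A$ equals $1$ on $A$ and $0$ elsewhere, while $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere. A function is in $L^q_\loc$ if it is in $L^q(0,T)$ for all finite $T$. We write \emph{$u_k\wto u$ locally} for weak$^\star$ convergence in $L^p(0,T)$ for all finite $T$; such a sequence is bounded in each $L^p(0,T)$. A \emph{normal convex integrand} is a Lebesgue--Borel measurable function $\ell(t,x,u)$ which, for a.a.\ $t$, is lower semicontinuous in $(x,u)$ and convex in $u$.

\section{Patterns and their limits}\label{sec:patterns}

Fix $p\in(1,\infty]$. Let $U=\R^m$ if $p<\infty$, and let $U\subseteq\R^m$ be non-empty, closed and convex if $p=\infty$. The control space is $\cU=L^p((0,\infty),U)$ with weak$^\star$ convergence. The state space $\cX$ consists of the locally absolutely continuous maps $[0,\infty)\to\R^n$, with uniform convergence on bounded intervals. The following notions come from \cite[Definitions 2.3 and 2.6]{DF}.

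\begin{definition}[pattern preservation]
Let $G_T:\cU\times\cX\to[0,+\infty]$ for $T\in(0,\infty]$, and let $0<T_k\to\infty$.
\begin{enumerate}
\item A sequence $(u_k,x_k)$ is \emph{minimizing} for $(G_{T_k})$ if $\liminf_kG_{T_k}(u_k,x_k)=\liminf_k\inf G_{T_k}$. A control $u$ is \emph{optimal} for $G_\infty$ if $G_\infty(u,x)=\inf G_\infty$ for some $x\in\cX$.
\item The controls $u_k$ have \emph{limit pattern} $u_\infty$ if, for some fixed $N$,
\[
u_k=\sum_{j=1}^Nu_j^k\one_{[\tau^k_{j-1},\tau^k_j)}\ \text{ a.e.\ on }[0,T_k],\qquad
u_\infty=\sum_{j=1}^Nu_j^\infty\one_{[\tau^\infty_{j-1},\tau^\infty_j)},
\]
where $0=\tau_0^k\le\dots\le\tau_N^k=T_k$, $\tau_j^k\to\tau_j^\infty$ in $[0,\infty]$, and $u_j^k\to u_j^\infty$ in $\cU$.
\item The family $(G_T)$ is \emph{$(T_k)$-pattern preserving} if every limit pattern of a minimizing sequence for $(G_{T_k})$ is optimal for $G_\infty$.
\end{enumerate}
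\end{definition}

The limit intervals partition $[0,\infty)$, so $u_\infty\in\cU$. The next lemma is all that we need about patterns. Its computation is the one in the proof of \cite[Theorem 2.7]{DF}.

\begin{lemma}[controls]\label{lem:controls}
If $(u_k)$ has limit pattern $u_\infty$, then $\sup_k\|u_k\|_{L^p(0,T_k)}<\infty$ and $u_k\wto u_\infty$ locally.
\end{lemma}

\begin{proof}
The norms are at most $\sum_j\|u_j^k\|_p$, which is bounded. Let $\varphi\in L^{p'}$ have bounded support. By dominated convergence, $\varphi\one_{[\tau^k_{j-1},\tau^k_j)}\to\varphi\one_{[\tau^\infty_{j-1},\tau^\infty_j)}$ strongly in $L^{p'}$. Pairing with $u_j^k$ and summing over $j$ gives $\int u_k\cdot\varphi\to\int u_\infty\cdot\varphi$.
\end{proof}

\section{Standing assumptions and main results}\label{sec:main}

The state equation is
\begin{equation}\label{eq:state}
x'(t)=a(t,x(t))+b(t,x(t))u(t),\qquad x(0)=x_0 .
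\end{equation}
Two assumptions are in force throughout.
\begin{itemize}
\item[(A0)] The maps $a:[0,\infty)\times\R^n\to\R^n$ and $b:[0,\infty)\times\R^n\to\R^{n\times m}$ are Borel, with $a(\cdot,0)\in L^1_\loc$ and $b(\cdot,0)\in L^{p'}_\loc$. For each compact $H\subset\R^n$ there are $A_H\in L^1_\loc$ and $B_H\in L^{p'}_\loc$ such that, for a.a.\ $t$, the maps $a(t,\cdot)$ and $b(t,\cdot)$ are Lipschitz on $H$ with constants $A_H(t)$ and $B_H(t)$.
\item[(L)] The running cost $\ell:[0,\infty)\times\R^n\times\R^m\to[0,+\infty]$ is a normal convex integrand.
\end{itemize}
By Carath\'eodory's theory \cite[Section I.5]{Ha}, each $u\in\cU$ determines a unique maximal solution $x^u$ of \eqref{eq:state}. Either $x^u$ is \emph{global}, that is $x^u\in\cX$, or it \emph{blows up} at some $\theta<\infty$, that is, it has domain $[0,\theta)$ and is unbounded there.

For $T\in(0,\infty]$ put
\[
\cA:=\{(u,x)\in\cU\times\cX: x=x^u\},\qquad J_T(u,x):=\int_0^T\ell(t,x(t),u(t))\,dt,\qquad F_T:=J_T+\chi_\cA .
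\]
We also consider the tail-penalized functionals of \cite[Section 7]{DF},
\[
\cF_T(u,x):=F_T(u,x)+\int_T^\infty|u|^p\,dt\quad\text{if }p<\infty,\qquad\qquad\cF_T:=F_T\quad\text{if }p=\infty .
\]
In both cases $\cF_\infty=F_\infty$. If $F_\infty\equiv+\infty$, every control is optimal and pattern preservation is trivial.

\begin{theorem}[blow-up criterion]\label{thm:criterion}
Assume {\rm(A0)}, {\rm(L)} and $F_\infty\not\equiv+\infty$, and let $0<T_k\to\infty$. Let $u_\infty$ be a limit pattern of a minimizing sequence for $(F_{T_k})$ or for $(\cF_{T_k})$. Then $u_\infty$ is optimal for $F_\infty$ if and only if $x^{u_\infty}$ is global.
\end{theorem}

\begin{theorem}[pattern preservation]\label{thm:main}
Assume {\rm(A0)} and {\rm(L)}, and let $0<T_k\to\infty$.
\begin{enumerate}
\item If $x^u$ is global for all $u\in\cU$, then $(F_T)$ and $(\cF_T)$ are $(T_k)$-pattern preserving.
\item Suppose instead that $U$ is compact in the case $p=\infty$, and that coercivity with respect to $x$ holds:
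\begin{itemize}
\item[\rm(C)] if $u_k\to u$ in $\cU$ and $\sup_kF_{T_k}(u_k,x_k)<\infty$, then a subsequence of $(x_k)$ converges in $\cX$.
\end{itemize}
Then $(\cF_T)$ is $(T_k)$-pattern preserving. So is $(F_T)$ if $p=\infty$, and also if $p<\infty$ and the following truncation property holds:
\begin{itemize}
\item[\rm(Z)] if $F_{T_k}(u,x)<\infty$, then the control $u\one_{[0,T_k]}$ has a global trajectory.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{cor}[compact state constraint]\label{cor:compact}
Assume {\rm(A0)} and {\rm(L)}. Suppose that $\ell(\cdot,x,\cdot)\equiv+\infty$ for all $x$ outside a compact set $X\subset\R^n$. Then $(F_T)$ and $(\cF_T)$ are $(T_k)$-pattern preserving for every $0<T_k\to\infty$.
\end{cor}

\begin{rem}[comparison with the original statements]\label{rem:compare}
Theorem 3.1 of \cite{DF} asserts that $(F_T)$ is $(T_k)$-pattern preserving under (A0), (C) and the following hypotheses.
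\begin{itemize}
\item[(A1)] If $u_k\to u$ in $\cU$ and $x^u$ is global, then $x^{u_k}$ is global for large $k$.
\item[(a)] $\ell=\ell_1(t,x)+\ell_2(t,x,u)$, where both terms are non-negative normal integrands and $\ell_2$ is convex in $u$.
\item[(b)] A Borel feedback $u_g$ with values in $U$ satisfies $\ell_2(t,x,u_g(t,x))=0$. If $p<\infty$, it is dominated by one $L^p$ function along each locally uniformly bounded family of states.
\item[(c)] If $p<\infty$, then $\ell_2\ge\alpha|u|^p-\gamma(t)$ with $\alpha>0$ and $\gamma\in L^1(0,\infty)$. If $p=\infty$, then $U$ is compact.
\end{itemize}
Of these we keep only (L), which follows from (a), and in part (2) the compactness of $U$. The proof in \cite{DF} is carried out for $\cF_T$. It is transferred to $F_T$ by setting the control to zero after time $T$ and treating the new pair as admissible, which is property (Z). Example~\ref{ex:blowup} shows that (Z) cannot be omitted when $p<\infty$, even under all the hypotheses above. Whether or not (Z) holds, Theorem~\ref{thm:criterion} gives the conclusion for every minimizing sequence for which it is true.

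Corollary~\ref{cor:compact} contains \cite[Corollary 3.2]{DF}, and does not need the higher integrability of the coefficients assumed there.
\end{rem}

\section{State equations: convergence or blow-up}\label{sec:states}

\begin{lemma}[states]\label{lem:states}
Let $(u_k,x_k)\in\cA$ and $u\in\cU$, with $u_k\wto u$ locally. If $x^u$ is global, then $x_k\to x^u$ in $\cX$. If $x^u$ blows up at $\theta$, then $\max_{[0,\theta]}|x_k|\to\infty$.
\end{lemma}

\begin{proof}
Write $x=x^u$. Both assertions follow once we show that $x_k\to x$ uniformly on every compact interval $[0,T]$ in the domain of $x$.

Let $H$ be the closed ball of radius $1+\max_{[0,T]}|x|$ about the origin. By (A0), $b(\cdot,x)\in L^{p'}(0,T)$. Hence
\[
e_k(t):=\int_0^tb(s,x)(u_k-u)\,ds\to0\qquad\text{for each }t\in[0,T].
\]
The $e_k$ are equicontinuous by H\"older's inequality, because $p'<\infty$, so the convergence is uniform. Subtracting the two state equations gives
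\[
x_k(t)-x(t)=e_k(t)+\int_0^t\big[a(s,x_k)-a(s,x)+\big(b(s,x_k)-b(s,x)\big)u_k\big]\,ds .
\]
As long as $|x_k-x|\le1$ on $[0,t]$, both states lie in $H$, and Gr\"onwall's lemma yields
\[
|x_k(t)-x(t)|\le\delta_k:=\max_{[0,T]}|e_k|\cdot\exp\int_0^T\big(A_H+B_H|u_k|\big)\,ds .
\]
The last integral is bounded in $k$ by H\"older's inequality, so $\delta_k\to0$. Once $\delta_k<1$, there is no first time in $[0,T]$ at which $|x_k-x|=1$. The estimate then holds on all of $[0,T]$.
\end{proof}

\section{Cost functionals with increasing time horizons}\label{sec:proofs}

We use two textbook facts, both found in \cite[Chapter I]{ET}. The first is Mazur's lemma: if $u_k\to u$ weakly in a normed space, then there are finite convex combinations $\sum_{k\ge i}\lambda_{ik}u_k$ that converge to $u$ in norm as $i\to\infty$. The second is that a lower semicontinuous convex function $f:\R^m\to[0,+\infty]$ is the supremum of its affine minorants. Subtracting small constants, it is also the supremum of the affine functions $h$ with $h<f$ everywhere.

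The next lemma could be deduced from the De Giorgi--Ioffe theorem \cite{Io}, but it has a short direct proof.

\begin{lemma}[costs]\label{lem:costs}
If $u_k\wto u$ locally, $x_k\to x$ in $\cX$ and $T_k\to\infty$, then
\[
J_\infty(u,x)\le\liminf_{k\to\infty}J_{T_k}(u_k,x_k).
\]
\end{lemma}

\begin{proof}
Fix $T<\infty$, $\varepsilon>0$ and $q\in(1,p)$. Passing to a subsequence, we may assume that the lower limit is a finite limit $c$ and that $T_k\ge T$ for all $k$. Set
\[
g_k(t):=\ell(t,x_k(t),u_k(t))+\varepsilon|u_k(t)|^q .
\]
Since $u_k\to u$ weakly in $L^q(0,T)$, Mazur's lemma and a further extraction give convex combinations $\bar u_i=\sum_{k\ge i}\lambda_{ik}u_k$ that converge to $u$ a.e.\ on $(0,T)$. Let $\bar g_i:=\sum_{k\ge i}\lambda_{ik}g_k$, omitting the terms with zero weight.

Fix $t$ such that $\bar u_i(t)\to u(t)$ and $\ell(t,\cdot,\cdot)$ is lower semicontinuous, and convex in the control. Let $h$ be affine with $h<\ell(t,x(t),\cdot)$ on $\R^m$. We claim that
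\begin{equation}\label{eq:minorant}
h(u_k(t))\le g_k(t)\qquad\text{for all large }k .
\end{equation}
Otherwise $\varepsilon|u_k(t)|^q\le g_k(t)<h(u_k(t))$ along a subsequence. As $q>1$, this subsequence of $u_k(t)$ is bounded and has a limit point $v$. Lower semicontinuity then gives $\ell(t,x(t),v)\le h(v)$, contrary to the choice of $h$.

Averaging \eqref{eq:minorant} gives $h(\bar u_i(t))\le\bar g_i(t)$ for large $i$. Letting $i\to\infty$ and taking the supremum over $h$, we obtain $\ell(t,x(t),u(t))\le\liminf_i\bar g_i(t)$. This holds for a.a.\ $t\in(0,T)$. By Fatou's lemma and the inequality $J_T\le J_{T_k}$,
\[
J_T(u,x)\le\liminf_{i\to\infty}\int_0^T\bar g_i\,dt\le c+\varepsilon\sup_k\int_0^T|u_k|^q\,dt .
\]
Now let $\varepsilon\to0$ and then $T\to\infty$.
\end{proof}

In the remaining proofs, $G_T$ stands for either $F_T$ or $\cF_T$, and $(u_k,x_k)$ is a minimizing sequence for $(G_{T_k})$ with limit pattern $u_\infty$. We may assume that $V:=\inf F_\infty$ is finite.

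\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Every fixed pair $(v,y)$ satisfies $G_{T_k}(v,y)\to F_\infty(v,y)$, by monotone convergence and because the tail penalty tends to $0$. Hence $\limsup_k\inf G_{T_k}\le V$. As the sequence is minimizing, there is an infinite set $K\subset\N$ with
\begin{equation}\label{eq:K}
\sup_{k\in K}G_{T_k}(u_k,x_k)<\infty,\qquad\lim_{k\in K}G_{T_k}(u_k,x_k)\le V .
\end{equation}
In particular $(u_k,x_k)\in\cA$ for $k\in K$. If $x^{u_\infty}$ is global, Lemmas~\ref{lem:controls}, \ref{lem:states} and~\ref{lem:costs}, applied in turn along $K$, give
\[
F_\infty(u_\infty,x^{u_\infty})=J_\infty(u_\infty,x^{u_\infty})\le\liminf_{k\in K}J_{T_k}(u_k,x_k)\le V .
\]
So $u_\infty$ is optimal. Conversely, an optimal control belongs to a pair in $\cA$ because $V<\infty$, so its trajectory is global.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is immediate from Theorem~\ref{thm:criterion}. For part (2), let $K$ be as in \eqref{eq:K}. By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:states}, it suffices to find a subsequence of $(x_k)_{k\in K}$ that is uniformly bounded on each bounded interval.

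We may assume that $(u_k)_{k\in K}$ is bounded in $L^p(0,\infty)$. For $p=\infty$ this holds because $U$ is compact. For $p<\infty$, Lemma~\ref{lem:controls} bounds the norms on $(0,T_k)$. If $G=\cF$, the tails are bounded by \eqref{eq:K}. If $G=F$, property (Z) lets us replace $u_k$ by $u_k\one_{[0,T_k]}$ and $x_k$ by the corresponding trajectory, which changes neither \eqref{eq:K} nor the limit pattern.

Functions of bounded support are dense in $L^{p'}$, so Lemma~\ref{lem:controls} now gives $u_k\to u_\infty$ in $\cU$ along $K$. Choose $k_1<k_2<\cdots$ in $K$ with $T_{k_i}\ge T_i$. Then the numbers $F_{T_i}(u_{k_i},x_{k_i})\le G_{T_{k_i}}(u_{k_i},x_{k_i})$ are bounded, and (C) provides the required subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
For $k\in K$, the finiteness of the cost and the continuity of $x_k$ give $x_k([0,T_k])\subset X$. By Lemma~\ref{lem:states}, $x^{u_\infty}$ cannot blow up, and Theorem~\ref{thm:criterion} applies.
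\end{proof}

\begin{rem}[$\Gamma$-convergence]
The same lemmas give the $\Gamma$-convergence result \cite[Theorem 7.3]{DF} under (A0) and (L) alone. If admissible pairs $(u_k,x_k)$ converge to $(u,x)$ in $\cU\times\cX$, then Lemma~\ref{lem:states} excludes blow-up and shows that $x=x^u$. Lemma~\ref{lem:costs} is then the liminf inequality. Constant sequences are recovery sequences, by the first line of the proof of Theorem~\ref{thm:criterion}.
\end{rem}

\section{An application and a counterexample}\label{sec:examples}

\subsection{Systems with linear growth}
In addition to (A0), suppose that
\[
|a(t,x)|\le\mu(t)(1+|x|),\qquad|b(t,x)|\le\nu(t)(1+|x|),\qquad\mu\in L^1_\loc,\quad\nu\in L^{p'}_\loc .
\]
All trajectories are then global by Gr\"onwall's lemma. Theorem~\ref{thm:main}(1) gives pattern preservation for every cost satisfying (L), with no coercivity to verify. This covers the switched systems $x'=uA_1x+(1-u)A_2x$, $u\in[0,1]$, of \cite[Section 8.1]{DF}, for arbitrary matrices $A_1,A_2$.

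\subsection{The role of the truncation property}
In the next example, an admissible control can make the state large at time $1$ only if it is itself large at a much later time. The functional $F_{T_k}$ does not charge for that later effort. The first equation is taken from \cite[Example 5.2]{DF}.

\begin{example}\label{ex:blowup}
Let $1<p<\infty$, $m=1$, $x=(y,z)$ and $T_k=k\ge1$. Let $\psi:\R\to[0,\infty)$ be Lipschitz, with support in $[1,2]$ and integral $1$. Consider
\begin{gather*}
y'=\one_{[0,1)}(t)\,y^2u,\qquad z'=\psi(t-y)(y-u)z^2,\qquad y(0)=z(0)=1,\\
\ell_1=\chi_{(-\infty,1]}(z),\qquad\ell_2=|u-\one_{[0,1)}(t)|^p+\chi_{[0,\infty)}(u),\qquad\ell=\ell_1+\ell_2 .
\end{gather*}
We show that (A0), (C) and all the hypotheses in Remark~\ref{rem:compare} hold, but $(F_T)$ is not $(T_k)$-pattern preserving.

Conditions (A0) and (a) are clear. Condition (b) holds with $u_g=\one_{[0,1)}(t)$, and (c) holds because $\ell_2\ge2^{1-p}|u|^p-\one_{[0,1)}(t)$.

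\emph{Condition} (A1). Since $y>0$, we have $\psi(t-y)=0$ for $t\le1$. Writing $R=y(1)$, the solution is $y=1/Y_u$, $z=1/Z_u$, where
\[
Y_u(t)=1-\int_0^{\min\{t,1\}}u\,ds,\qquad Z_u(t)=1-\int_0^t\psi(s-R)\big(R-u(s)\big)\,ds .
\]
It is global exactly when $Y_u$ and $Z_u$ stay positive. Both functions are continuous and eventually constant, so in that case their minima are positive. Suppose that $x^u$ is global and $u_k\to u$ in $\cU$. Then $Y_{u_k}\to Y_u$ uniformly, so $R_k:=1/Y_{u_k}(1)\to R$. Hence $\psi(\cdot-R_k)\to\psi(\cdot-R)$ uniformly, with supports in a fixed bounded interval, and $Z_{u_k}\to Z_u$ uniformly on $[0,\infty)$. Thus $x^{u_k}$ is global for large $k$.

\emph{Condition} (C). Let $u_k\to u$ in $\cU$ and $F_k(u_k,x_k)<\infty$. Then $u_k\ge0$ a.e.\ on $(0,1)$, so $1\le y_k\le R_k$. Also $0<z_k\le1$ on $[0,k]$. Since $x_k$ is global, the final value of $Z_{u_k}$ is positive, which gives
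\[
R_k<1+\int_0^\infty\psi(s-R_k)u_k(s)\,ds\le1+\|\psi\|_{p'}\|u_k\|_p .
\]
So $\max_{[0,k]}|x_k|$ is bounded in $k$. By Lemma~\ref{lem:states}, $x^u$ is global and $x_k\to x^u$ in $\cX$.

\emph{Failure of pattern preservation.} Take
\[
u_k=(1-1/k)\one_{[0,1)}+k\one_{[k+1,k+2]},\qquad x_k=x^{u_k}.
\]
Then $R_k=k$ and $z_k\equiv1$, so these pairs are admissible. They form a minimizing sequence because $F_k(u_k,x_k)=k^{-p}\to0$. Moreover $F_\infty(u_k,x_k)=k^{-p}+k^p$, so $F_\infty\not\equiv+\infty$. With $N=1$ and $u_1^k=(1-1/k)\one_{[0,1)}$, the limit pattern is $u_\infty=\one_{[0,1)}$. Its trajectory has $y(t)=1/(1-t)$ and blows up at time $1$. Hence $u_\infty$ is not optimal.
\end{example}

\section{Conclusions}
Under (A0) and (L), and for a feasible infinite-horizon problem, blow-up of the limit trajectory is the only obstruction to pattern preservation. Global existence rules it out directly. So does a compact state constraint, and so does coercivity with respect to the state once the tails of the controls are bounded. The non-negativity of $\ell$ is what allows costs on different horizons to be compared. It cannot simply be dropped, as \cite[Example 2.5]{DFL} shows.

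\end{document}
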